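# Guaranteed Performance Regions in Priority Queues That Need Not Be Stable

Claude

*Autonomous unpublished manuscript*

**Abstract—Two decision makers with finite action sets control a discrete-time single-server queue with finitely many job classes, a fixed priority order, bounded batch arrivals and feedback. The first wants the time average of a vector payoff to approach a closed convex set, whatever the second does. Payoffs and queue increments depend on the state only through the class in service. We assume that every class, apart from a subcritical group of highest priority, has a positive arrival rate when it is not in service. The load is otherwise arbitrary. We give a necessary and sufficient condition for approachability in terms of finitely many parametrized matrix games, and construct approaching strategies. For rational data and semialgebraic targets the condition is decidable. It differs from Blackwell's half-space condition. With one class, an interval can be neither approachable nor excludable even though every half-line containing it is approachable. With two classes, even a half-line can be neither approachable nor excludable.**

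## I. Introduction

Suppose that a server is shared by several classes of jobs. A decision maker, DM1, chooses how the server operates, and is judged by several long-run averages, such as the throughput of each class and the operating cost. A second decision maker, DM2, stands for users or disturbances, and may be able to send more work than the server can handle. Which sets of performance vectors can DM1 guarantee?

For repeated matrix games, Blackwell [4] proved that a closed convex set is approachable if and only if every half-space containing it is approachable, and that otherwise the opponent can exclude it. Shimkin and Shwartz [16] extended this theorem to controlled Markov chains on a countable state space, and applied it to a queue. They assume that the optimal strategies of the scalarized games return to a fixed state, with a bound on the second moment of the return time. For a queue, this is a stability assumption.

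The extensions in [9], [10], [12], [13] concern finite state spaces. So does [7], where absorbing states force a change in Blackwell's condition. For countable state spaces, even scalar average-payoff games are usually studied under stability conditions [2]. Work on one-counter and recursive stochastic games [5], [6] avoids them, but deals with objectives such as termination and total reward. Some structure is needed for an effective theory: stability of a random walk in an orthant, whose steps depend on which coordinates are zero, is undecidable [8].

This paper characterizes the approachable convex sets of a priority queue with any number of classes, under the arrival condition (A) of Section II and without assuming stability. The new difficulty is that the backlog can be as large as the elapsed time. DM1 must therefore hold a reserve against the waiting jobs, and the same reserve must serve all the criteria.

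We describe reserves by linear inequalities between the accumulated payoff and the queue lengths. The inequalities kept by an approaching strategy are closed under two operations: taking convex combinations, and raising the price of a class whose presence DM2 can exploit. The main theorem says that these operations account for every obstruction. If they do not produce an inequality that DM2 can violate in every state, then the target is approachable. For semialgebraic targets, this can be tested in finitely many steps.

Several ingredients are borrowed. Steering by a regularized leader comes from the online-optimization treatment of approachability [1], [15]. Prices that depend on the backlog are standard in network control [14], and additive values per job appear in [6]. The slow change of price near an empty queue, used in Section IV, resembles the treatment of nonconvex Hamilton–Jacobi equations at a junction [11]. To our knowledge, the characterization and the decision procedure are new.

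Section II defines the model. Section III states the results and discusses computation. Section IV proves the main theorem. Section V gives two examples, and Section VI concludes.

*Notation:* $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ are Euclidean. The value of a matrix game, with DM1 maximizing, is denoted by $\operatorname{val}$.

## II. The Model

There are $K\ge1$ classes, and class 1 has the highest priority. The state $x(n)\in\{0,1,\dots\}^K$ lists the queue lengths at stage $n$. The *regime* is the smallest $j$ with $x_j(n)>0$, or $K+1$ if the system is empty.

At each stage, DM1 and DM2 simultaneously choose actions $a$ and $b$ from finite sets. In regime $j$ the payoff is $r_n=r(j,a,b)\in\mathbb R^q$, and
$$x(n+1)=x(n)+\Delta .$$
The law of $\Delta\in\mathbb Z^K$ depends only on $(j,a,b)$. We require $|\Delta_i|\le J$ for a constant $J$, and
$$\Delta_i\ge0\quad(i\ne j),\qquad \Delta_j\ge-1\quad(\text{if } j\le K). \tag{2.1}$$
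Thus at most one job is completed per stage. Jobs of any class may arrive, either from outside or as feedback. Write $d(j,a,b)=E\Delta$ and $\bar r_n=\frac1n\sum_{t<n}r_t$. Strategies may be randomized and may depend on the entire history.

The following condition is assumed throughout.

**(A)** There is $k_0\in\{0,\dots,K\}$ such that, for all $a,b$:

1. $\sum_{i\le k_0}w_i\,d_i(j,a,b)\le-1$ for every $j\le k_0$, where $w_1,\dots,w_{k_0}$ are fixed positive weights;
2. $d_i(j,a,b)\ge\alpha$ for every $i>k_0$ and every regime $j\ne i$, where $\alpha>0$ is fixed.

*Remarks:*

1) For $k_0=0$, the condition says only that a class which is not in service receives a job with positive probability. Adding arbitrarily light background traffic to any system achieves this. There is no upper bound on the load of the classes after $k_0$.

2) The first $k_0$ classes allow uninterrupted service in several phases. When its service begins, a job turns into a job of a high-priority class that records its phase. One takes $w_i$ to be the largest expected remaining service time, provided it is finite.

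3) The example of [16, Section V] is a case with $k_0=K=2$. Its two classes are the jobs served in the slow mode and in the fast mode.

## III. Approachability: Definitions and Results

We use the definitions of [16].

*Definition 3.1:* A set $B\subset\mathbb R^q$ is *approachable* from a given initial state if DM1 has a strategy $\sigma$ such that, for every $\epsilon>0$,
$$\lim_{N\to\infty}\ \sup_\tau P_{\sigma,\tau}\Big(\sup_{n\ge N}\operatorname{dist}(\bar r_n,B)>\epsilon\Big)=0,$$
where $\tau$ ranges over the strategies of DM2. It is *excludable* if, for some $\delta>0$, DM2 can approach $\{\rho:\operatorname{dist}(\rho,B)\ge\delta\}$ in the same sense.

Fix a nonempty closed convex set $B$. Identify affine functions on $\mathbb R^q$ with vectors in $\mathbb R^{q+1}$, and choose any nonempty compact convex family $F$ of them such that
$$B=\{\rho: f(\rho)\ge0\ \text{ for all } f\in F\}.$$
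For example, $F$ may consist of all $f$ with $|f|\le1$ that are nonnegative on $B$.

For $z=(f,p)\in F\times\mathbb R^K$, define
$$S_n(z)=\sum_{t<n}f(r_t)-\langle p,x(n)\rangle. \tag{3.1}$$
This is the surplus in criterion $f$, less a reserve of $p_i$ for each waiting job of class $i$. The *prices* $p_i=p_i(z)$ may be negative. The one-stage game for the increment of $S_n(z)$ in regime $j$ has the value
$$h_j(z)=\operatorname{val}_{a,b}\big[f(r(j,a,b))-\langle p,d(j,a,b)\rangle\big]. \tag{3.2}$$
The function $h_j$ is continuous, and (2.1) gives

**(M)** $h_j$ is nonincreasing in $p_i$ for every $i\neq j$.

Define the relatively open sets
$$O_k=\{z: h_1(z)<0,\dots,h_k(z)<0\},\qquad 0\le k\le K+1,$$
where $O_0=F\times\mathbb R^K$. Write $z\le z'$ if the two points have the same $f$ and $p(z)\le p(z')$ coordinatewise. Let $e_k$ be the unit vector in the coordinate $p_k$.

*Definition 3.2:* A *certificate* is a closed convex set $C\subset F\times\mathbb R^K$ with the following properties.

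- **C1)** $C$ contains $F\times\{0\}$ and is downward closed.
- **C2)** If $1\le k\le K$ and $z\in C\cap O_k$, then $z+\delta e_k\in C$ for some $\delta>0$.
- **C3)** $C\cap O_{K+1}=\varnothing$.

A point $z\in C$ represents the promise $S_n(z)\ge-o(n)$. If $z\in O_k$, then DM2 can run down $S_n(z)$ for as long as class $k$ is present, so DM1 needs a larger reserve against that class. This explains C2). If $z\in O_{K+1}$, the promise cannot be kept at all.

Prices can be confined to an explicit box. Let $G$ be the maximum of $|f(r(j,a,b))|$ over $f\in F$ and all $j,a,b$. For $k=K,K-1,\dots,k_0+1$, choose $L_k\ge1$ with
$$\alpha L_k>G+J\sum_{l>k}L_l. \tag{3.3}$$
Then choose $M>G+J\sum_{l>k_0}L_l$ so large that $L_k:=Mw_k\ge1$ for all $k\le k_0$. Put
$$D=F\times\prod_{k=1}^K[-L_k,L_k].$$
A *boxed certificate* is a closed convex subset of $D$ satisfying C1)–C3), with downward closure understood within $D$.

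**Theorem 3.1:** *Under (A), the following statements about a nonempty closed convex set $B$ are equivalent.*

- *i) $B$ is approachable from some initial state.*
- *ii) $B$ is approachable from every initial state.*
- *iii) A certificate exists.*
- *iv) A boxed certificate exists.*

The proof is given in Section IV. One consequence is that, under (A), approachability of convex sets depends on the laws of the increments only through their means.

The next lemma shows how a certificate is forced to grow. Call $z^{>k}=(f,p_{k+1},\dots,p_K)$ the *$k$-tail* of $z$.

**Lemma 3.2:** *Let $C$ be a certificate or a boxed certificate, let $0\le k\le K$, and let $z,y\in C$. Let $z'$ have the same $k$-tail as $y$, with $z'\in D$ in the boxed case. If the segment $[z,z']$ lies in $O_k$, then $z'\in C$.*

*Proof:* Let $u$ be the point of $C\cap[z,z']$ nearest to $z'$. Since $O_k\subset O_j$ for $j\le k$, condition C2) and convexity give $u^+=u+\delta(e_1+\dots+e_k)\in C$ for some $\delta>0$. For small $\epsilon>0$,
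$$(1-\epsilon)u+\epsilon z'\ \le\ (1-\epsilon)u^++\epsilon y\ \in C .$$
By C1), the left-hand side belongs to $C$. Hence $u=z'$. □

With one class, half-spaces retain the usual dichotomy.

**Corollary 3.3:** *Assume (A) and $K=q=1$. There is a number $v$ such that, from every initial state, DM1 can approach $[v,\infty)$ and DM2 can approach $(-\infty,v]$.*

*Proof:* Write $h_j(p)$ for (3.2) with $f(\rho)=\rho$. We claim that DM1 cannot approach $[c,\infty)$ exactly when some $s\in\mathbb R$ satisfies
$$h_2(s)<c,\qquad h_1<c\ \text{ on }[\min(s,0),s]. \tag{3.4}$$
Take $F=\{\rho\mapsto\rho-c\}$. If (3.4) holds, every certificate contains $s$, by C1) and Lemma 3.2, and this violates C3). If no $s$ satisfies (3.4), put $p^*=\inf\{p\ge0:h_1(p)\ge c\}\in[0,\infty]$. Then $\{p:p\le p^*\}$ is a certificate.

Symmetrically, DM2 cannot approach $(-\infty,c]$ exactly when some $s'$ satisfies $h_2(s')>c$ and $h_1>c$ on $[s',\max(s',0)]$. Both failures cannot occur for the same $c$. Indeed, (M) would give $s'<s$, and the two intervals would intersect.

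The two sets of thresholds $c$ at which failure occurs are thus disjoint. They are also open and nonempty. Since $\mathbb R$ is connected, some $v$ belongs to neither. □

*Computation and Implementation Issues:* For $X\subset D$, let $\mathrm{hull}(X)$ be the smallest closed convex subset of $D$ that contains $X$ and is downward closed within $D$. Consider the following procedure.

1. Start with $C=\mathrm{hull}(F\times\{0\})$.
2. For $1\le k\le K$, let $N_k$ consist of the points of $D\cap O_k$ whose $k$-tail is the $k$-tail of some point of $C$.
3. If a connected component $Y$ of some $N_k$ meets $C$ but is not contained in it, replace $C$ by $\mathrm{hull}(C\cup Y)$ and return to step 2. Call this a *$k$-move*. If there is no such component, stop.

**Theorem 3.4:** *Assume (A), and let $F$ be semialgebraic. The procedure stops after finitely many moves, and $B$ is approachable if and only if the final set is a boxed certificate. In particular, approachability is decidable when the system data are rational and $B$ is a convex closed semialgebraic set given by polynomials with rational coefficients.*

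*Proof:* The functions $h_j$ are semialgebraic, and so is each set produced. A semialgebraic set has finitely many connected components. These components, as well as projections, closures and convex hulls, can be computed [3].

The points of $D$ whose $k$-tail occurs in $C$ form a closed, convex, downward closed set. Hence a $k$-move does not change the set of $k$-tails of $C$, nor the set of $l$-tails for $l>k$.

Suppose there are infinitely many moves, and let $k$ be the largest index used infinitely often. From some point on, $N_k$ is fixed. Each later $k$-move puts a new component of $N_k$ inside $C$, which is a contradiction.

If the final set is a boxed certificate, Theorem 3.1 applies. Conversely, suppose a boxed certificate $C^*$ exists. We show by induction that $C\subset C^*$ throughout. This holds initially. For the component $Y$ used in a move, $Y\cap C^*$ is nonempty and closed in $Y$. It is open in $Y$ by Lemma 3.2, since all tails of points of $Y$ occur in $C\subset C^*$. So $Y\subset C^*$, and the inclusion is preserved.

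The final set $C$ therefore satisfies C1) and C3). Let $z\in C\cap O_k$. Condition C2) for $C^*$ gives $p_k<L_k$. For small $\delta$, the point $z+\delta e_k$ then lies in the same component of $N_k$ as $z$. This component is contained in $C$, because the procedure has stopped. Thus C2) holds. □

When the answer is positive, the final set defines an approaching strategy through (4.5) below.

## IV. Proof of Theorem 3.1

The implication ii) ⇒ i) is immediate. We prove i) ⇒ iii) ⇒ iv) ⇒ ii).

### A. An approaching strategy yields a certificate

Let $\sigma$ approach $B$ from some initial state. Say that $\sigma$ *secures* $z$ if, for every $\epsilon>0$,
$$\lim_{N\to\infty}\sup_\tau P_{\sigma,\tau}\big(S_n(z)<-\epsilon n\text{ for some }n\ge N\big)=0 .$$
Let $C$ be the set of secured points. Since $S_n$ is linear in $z$, with coefficients of order $n$, the set $C$ is convex and closed. It satisfies C1), because $\sigma$ approaches $B$ and queue lengths are nonnegative.

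If $z\in O_{K+1}$, let DM2 play optimally in the matrix game (3.2) at every stage. The increments of $S_n(z)$ are bounded, and their conditional means are bounded above by a negative constant. So $z$ is not secured, which proves C3).

For C2), take $z\in C\cap O_k$ and put $\gamma=-\max_{j\le k}h_j(z)>0$. Suppose that $z+\gamma e_k$ is not secured. Then there are $\epsilon,\kappa>0$ such that, for every $N$, some strategy of DM2 makes the stopping time
$$\nu=\min\{n\ge N:S_n(z)<\gamma x_k(n)-\epsilon n\}$$
finite with probability at least $\kappa$.

Modify this strategy so that, from time $\nu$, DM2 plays optimally in (3.2) for $\ell=x_k(\nu)$ stages. By (2.1), the regime is at most $k$ at each of these stages. Therefore
$$S_{\nu+\ell}(z)\le S_\nu(z)-\gamma\ell+W<-\epsilon\nu+W,$$
where $W$ is a sum of $\ell$ bounded martingale differences.

For large $N$ we have $\ell\le2J\nu$. By Chebyshev's inequality, the conditional probability of $W>\epsilon\nu/2$ is $O(1/N)$. Hence, with probability at least $\kappa/2$,
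$$S_{\nu+\ell}(z)<-\frac{\epsilon}{2+4J}(\nu+\ell).$$
This contradicts $z\in C$, and proves iii).

### B. Restriction to the box

For $k\le k_0$ and $z\in D$, we have
$$p_k=L_k\ \Rightarrow\ h_k(z)>0,\qquad p_k=-L_k\ \Rightarrow\ h_k(z)<0. \tag{4.1}$$
In the first case, (2.1) and (A) give $\sum_{i\le k_0}p_id_i\le M\sum_{i\le k_0}w_id_i\le-M$ in regime $k$. The other terms in (3.2) have total magnitude less than $M$. The second case is symmetric.

Let $C$ be a certificate. To show that $C\cap D$ is a boxed certificate, it suffices to rule out a point $z\in C\cap D\cap O_k$ with $p_k=L_k$. By (4.1), such a point would have $k>k_0$.

Obtain $z'$ from $z$ by replacing the negative prices among $p_1,\dots,p_{k-1}$ with zero. If $j>k$, or if $j<k$ and $p_j(z)<0$, every entry of the regime-$j$ matrix at $z'$ is at most
$$G-\alpha L_k+J\sum_{l>k}L_l<0. \tag{4.2}$$

We check that $h_j<0$ on $[z,z']$ for every $j\le k$. If $p_j(z)\ge0$, this follows from (M). Otherwise, a mixed action of DM2 that is optimal at $z$ makes the payoff negative at both endpoints, by (4.2), and hence along the segment.

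Lemma 3.2 now gives $z'\in C$. By (4.2), $z'\in O_{K+1}$, contradicting C3). This proves iv).

### C. The structure of a boxed certificate

For the rest of the proof, $C$ is a boxed certificate. For points with the same $f$, let $z\vee y$ denote the coordinatewise maximum of their prices.

**Lemma 4.1:**

*a) Let $z\in C\cap O_k$ and $y\in C$ have the same $f$, with $p_l(z)\le p_l(y)$ for all $l>k$. Replacing the $k$-tail of $z$ by that of $y$ gives a point of $C\cap O_k$.*

*b) If $z,y\in C\cap O_k$ have the same $k$-tail, then $z\vee y\in C\cap O_k$.*

*c) If $z\in C\cap O_{k-1}$, $p_k=-L_k$, and $h_m(z)<0$ for some $m>k$, then $h_k(z)<0$.*

*Proof:* a) By (M), the segment from $z$ to the new point lies in $O_k$. Apply Lemma 3.2.

b) For $j\le k$, compare $z\vee y$ with whichever of $z,y$ has the larger $p_j$. Then (M) gives $h_j(z\vee y)<0$.

We prove membership in $C$ by induction on $k$, the case $k=0$ being trivial. We may assume $p_k(z)\le p_k(y)$. By a), replacing the $(k-1)$-tail of $z$ by that of $y$ gives a point $z'\in C\cap O_{k-1}$. By induction, $z\vee y=z'\vee y\in C$.

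c) For $k\le k_0$, use (4.1). For $k>k_0$, we show that the hypotheses cannot hold. By (3.3), every regime $j\ne k$ and every action pair satisfy
$$f(r(j,a,b))-\sum_{l\ge k}p_l\,d_l(j,a,b)>0. \tag{4.3}$$
Define $\pi\in\mathbb R^K$ by $\pi_i=\max(p_i,0)$ for $i<k$ and $\pi_i=0$ for $i\ge k$. Since $h_m(z)<0$, (4.3) and (2.1) imply $\pi\ne0$.

We claim that the ray $(f,p+\theta\pi)$, $\theta\ge0$, stays in $O_{k-1}$. Fix $j<k$. If $\pi_j=0$, then $h_j<0$ on the ray by (M). If $\pi_j>0$, fix a mixed action of DM2 that is optimal for $h_j(z)$. Let $\bar d$ be the mean increment under this action and any action of DM1. From $h_j(z)<0$ and (4.3), we get $\sum_{i<k}p_i\bar d_i>0$. Since $\pi_j=p_j$ and $\bar d_i\ge0$ for $i\ne j$, it follows that $\langle\pi,\bar d\rangle>0$. The same mixed action therefore keeps the payoff negative along the ray.

By Lemma 3.2, the last point of the ray in $D$ belongs to $C\cap O_{k-1}$. It has price $L_i$ in some coordinate $i<k$, contradicting C2). □

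For $1\le k\le m\le K+1$, let $E_{k,m}$ be the set of $z\in C$ for which there is a *witness* $y$ satisfying
$$y\in C\cap O_{k-1},\qquad y^{>k-1}=z^{>k-1},\qquad h_m(y)<0 .$$
These sets have three properties.

- **E1)** $E_{K+1,K+1}$ is empty, by C3).
- **E2)** $E_{k,m}$ is open relative to $C$. If $\tilde z\in C$ is close to $z$, replace the $(k-1)$-tail of the witness by that of $\tilde z$. The resulting point lies in $C$ by Lemma 3.2, and is a witness for $\tilde z$.
- **E3)** If $z\in E_{j,j}$, and $\tilde z\in C$ is obtained from $z$ by raising prices with indices greater than $j$, then $\tilde z\in E_{j,j}$. This follows by applying Lemma 4.1a) to the witness, which lies in $O_j$.

### D. Games with fixed prices

For $1\le k\le m\le K+1$, define a scalar game $\Gamma_{k,m}(z)$. Its state records only the queues $1,\dots,k-1$. The regime is the first nonempty one of these, or $m$ if they are all empty. The stage payoff is $g=f(r)-\langle p,\Delta\rangle$, where all $K$ coordinates of $\Delta$ are charged.

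Let $V_T(x)$ be the value of the total payoff over $T$ stages. Optimal strategies exist by backward induction. The sequence $\inf_xV_T(x)$ is superadditive, so the limit
$$\Lambda_{k,m}(z)=\lim_{T\to\infty}\frac1T\inf_xV_T(x)$$
exists. The functions in this limit have a common Lipschitz constant in $z$. Hence $\Lambda_{k,m}$ is continuous, and convergence is uniform on $C$.

**Proposition 4.2:** *If $z\in C$ belongs to none of $E_{1,1},\dots,E_{k-1,k-1},E_{k,m}$, then $\Lambda_{k,m}(z)\ge0$.*

*Proof:* We use induction on $k$. For $k=1$, we have $\Lambda_{1,m}=h_m$, and a point with $h_m(z)<0$ is its own witness.

Assume the statement for $k$. Let $m>k$, and let $z$ lie outside $E_{1,1},\dots,E_{k,k}$ and $E_{k+1,m}$. We prove $\Lambda_{k+1,m}(z)\ge0$ in three steps.

*i) An interval of usable prices.* For $t\in[-L_k,p_k]$, let $z(t)\in C$ be $z$ with its $k$th price replaced by $t$. By E3), $z(t)\notin E_{j,j}$ for $j<k$. Put
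$$I=\{t:z(t)\in E_{k,k}\},\qquad I'=\{t:z(t)\in E_{k,m}\}.$$
Both sets are relatively open, by E2), and $p_k\notin I$.

They are disjoint. Otherwise, take witnesses $y,y'$ for a common $t$. By Lemma 4.1b) and (M), the point $y\vee y'$ lies in $C\cap O_k$ and has $h_m<0$. It would be a witness for $z\in E_{k+1,m}$. Also $-L_k\notin I'$, since Lemma 4.1c) would turn a witness into one for $z\in E_{k+1,m}$.

Let $t_0=\sup I$, with $t_0=-L_k$ if $I$ is empty. Then $[t_0,p_k]$ misses $I$, and $t_0\notin I'$. The induction hypothesis gives
$$\Lambda_{k,m}(z(t_0))\ge0,\qquad \Lambda_{k,k}(z(t))\ge0\quad(t_0\le t\le p_k). \tag{4.4}$$

*ii) Joining two games at price $t_0$.* Fix $\epsilon>0$. In either of the games $\Gamma_{k,k}(z(t_0))$ and $\Gamma_{k,m}(z(t_0))$, choose $T$ with $V_T\ge-\epsilon T$ in all states. Define the bounded function
$$\psi=\max_{0\le n<T}(V_n+\epsilon n).$$
In every state $x$, DM1 has a mixed action ensuring
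$$E[g+\psi(x')]\ge\psi(x)-\epsilon,$$
where $x'$ is the next state. If the maximum at $x$ is attained at $n\ge1$, use an optimal first move of the $n$-stage game. If it is attained at $n=0$, use one of the $T$-stage game.

Subtract constants so that both functions $\psi$ vanish at the empty state, and let $\chi$ be their maximum. Regard $\chi$ as a function of the first $k-1$ queues in $\Gamma_{k+1,m}(z(t_0))$.

If one of those queues is nonempty, the two smaller games have the same regime. DM1 uses the action belonging to the function that attains the maximum. If they are all empty, both functions equal $\chi$. DM1 then uses the action from $\Gamma_{k,k}$ or $\Gamma_{k,m}$, according as the current regime is $k$ or $m$.

In every case $E[g+\chi(x')]\ge\chi(x)-\epsilon$. Since $\chi$ is bounded and $\epsilon$ is arbitrary, $\Lambda_{k+1,m}(z(t_0))\ge0$.

*iii) Raising the price from $t_0$ to $p_k$.* Fix $T$. Choose a function $\beta:[0,\infty)\to[t_0,p_k]$ with Lipschitz constant at most $T^{-2}$, equal to $t_0$ on $[0,T]$ and to $p_k$ for all large arguments. The function
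$$\phi(\xi)=\int_0^\xi(p_k-\beta(s))\,ds$$
is bounded.

DM1 plays in blocks of $T$ stages. Let $\xi$ be the length of queue $k$ at the start of a block. If $\xi<T$, DM1 uses an optimal $T$-stage strategy of $\Gamma_{k+1,m}(z(t_0))$. If $\xi\ge T$, queue $k$ is nonempty at every stage of the block, and DM1 uses an optimal $T$-stage strategy of $\Gamma_{k,k}(z(\beta(\xi)))$.

By (4.4), step ii) and uniform convergence, the expected block payoff at price $\beta(\xi)$ is at least $-\epsilon_TT$, where $\epsilon_T\to0$. Let $\xi'$ be the length of queue $k$ at the end of the block. Charging $p_k$ instead of $\beta(\xi)$ subtracts $(p_k-\beta(\xi))(\xi'-\xi)$. Since $|\xi'-\xi|\le JT$, this differs from $\phi(\xi')-\phi(\xi)$ by at most $J^2$.

The $\phi$ terms telescope over the blocks. Therefore $\Lambda_{k+1,m}(z)\ge-\epsilon_T-J^2/T$. Let $T\to\infty$. □

### E. The approaching strategy

Divide time into blocks $T=1,2,\dots$. Block $T$ has length $T$ and begins at $n_T=T(T-1)/2$. Put
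$$\eta_i=T^{1+i/(K+1)},\qquad R_T(z)=\frac{\eta_1}{2}|f|^2+\sum_{i=1}^K\frac{\eta_i}{2}(2L_i-p_i)^2 .$$
At the start of block $T$, DM1 computes
$$z_T=\operatorname*{argmin}_{z\in C}\ \{S_{n_T}(z)+R_T(z)\}. \tag{4.5}$$
Let $k_T$ be the first class with at least $T$ waiting jobs, or $K+1$ if there is none. During the block, the regimes and the increments of $S_n(z_T)$ are those of $\Gamma_{k_T,k_T}(z_T)$. DM1 uses an optimal $T$-stage strategy of that game.

The unequal weights $\eta_i$ make Proposition 4.2 applicable in the limit.

**Lemma 4.3:** *There are deterministic numbers $\epsilon_T\to0$ such that $\Lambda_{k_T,k_T}(z_T)\ge-\epsilon_T$ after every history.*

*Proof:* Otherwise there is a sequence of histories with $T\to\infty$, along which $k_T=k$ is constant, $z_T\to z$, and $\Lambda_{k,k}(z)<0$. By Proposition 4.2 and E1), $z\in E_{j,j}$ for some $j\le\min(k,K)$. Let $y\in C\cap O_j$ be a witness. By C2), $p_j(y)<L_j$.

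Fix a small $\delta>0$. Obtain $y_T$ from $y+\delta e_j$ by replacing its $j$-tail with that of $z_T$. Then $y_T\in D$ and $y_T\to y+\delta e_j$. For large $T$, the segment $[y,y_T]$ lies in $O_j$, so $y_T\in C$ by Lemma 3.2.

The first-order condition for (4.5) gives
$$\sum_{i\le j}\omega_i\big(p_i(y_T)-p_i(z_T)\big)\le0,\qquad \omega_i=x_i(n_T)+\eta_i\big(2L_i-p_i(z_T)\big).$$
The term $i=j$ is at least $\eta_j\delta/2$ for large $T$. For $i<j$, we have $x_i(n_T)<T\le\eta_i$, so the $i$th term is $O(\eta_i)=o(\eta_j)$. This is a contradiction. □

Let $X_T=S_{n_{T+1}}(z_T)-S_{n_T}(z_T)$. Then $|X_T|=O(T)$. By Lemma 4.3 and the uniform convergence defining $\Lambda_{k,k}$,
$$E[X_T\mid\text{history at }n_T]\ge-o(T). \tag{4.6}$$
Here and below, the bounds are deterministic and do not depend on DM2's strategy.

Let $\Psi_T$ be the minimum in (4.5). The function $R_T$ is $\eta_1$-strongly convex and increases with $T$. The linear function $S_{n_{T+1}}-S_{n_T}$ has norm $O(T)$. Completing the square gives
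$$\Psi_{T+1}\ge\Psi_T+X_T-O(T^2/\eta_1). \tag{4.7}$$
Since $F\times\{0\}\subset C$ and $\max_C R_{T+1}=o(T^2)$, we also have
$$\Psi_{T+1}\le n_{T+1}\min_{f\in F}f(\bar r_{n_{T+1}})+o(T^2).$$
Summing (4.7) and using (4.6), we obtain
$$n_{T+1}\min_{f\in F}f(\bar r_{n_{T+1}})\ \ge\ W_T-o(T^2),$$
where $W_T$ is a martingale whose $T$th increment is $O(T)$.

Azuma's inequality gives $P(W_T\le-T^{7/4})\le\exp(-c\sqrt T)$ for a constant $c>0$. These bounds are summable. Also, $\bar r_n$ changes by $O(1/T)$ within block $T$. Thus, for every $\epsilon>0$,
$$\lim_{N\to\infty}\sup_\tau P\Big(\min_{f\in F}f(\bar r_n)<-\epsilon\text{ for some }n\ge N\Big)=0 .$$

The averages lie in a fixed compact set. On that set, for each $\epsilon'>0$ there is $\epsilon>0$ such that $\min_{f\in F} f(\rho)\ge-\epsilon$ implies $\operatorname{dist}(\rho,B)\le\epsilon'$. Hence $B$ is approachable. The initial state was arbitrary, so ii) holds. □

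## V. Two Queueing Examples

*Example 1 (the half-space condition is not sufficient):* Let $K=q=1$. DM1 chooses $a\in\{-1,1\}$, and DM2 chooses $b\in\{0,-1,1\}$.

| Situation | Queue increment | Payoff |
|---|---|---|
| Nonempty, $b=0$ | $+1$ with probability $3/4$, otherwise $-1$ | $a$ |
| Nonempty, $b=\pm1$ | $+1$ with probability $1/4$, otherwise $-1$ | $b$ |
| Empty | $+1$ with probability $1/2$, otherwise $0$ | $a$ |

Every transition probability that is listed is positive for all actions, and (A) holds with $k_0=0$.

**Proposition 5.1:** *For $\lambda\ge0$, the interval $[-\lambda,\lambda]$ is approachable if and only if $\lambda\ge1/2$. It is never excludable, and every half-line containing it is approachable. With any finite buffer, in which overflowing jobs are lost, even $\{0\}$ is approachable from the empty state.*

*Proof:* Take $F=\{\rho\mapsto\theta\rho+\lambda:|\theta|\le1\}$. In the coordinates $(\theta,p)$,
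$$h_1=\lambda-\big||\theta|-p/2\big|,\qquad h_2=\lambda+|\theta|-p/2 .$$
For $\lambda\ge1/2$, the set $\{p\le1\}$ is a certificate. For $\lambda<1/2$, the segments from $(\pm1,0)$ to $(\pm1,1)$ lie in $O_1$. Any certificate would contain their upper endpoints, by Lemma 3.2, and hence the midpoint $(0,1)$. This point lies in $O_2$, so no certificate exists.

Let $s_t=1$ when the payoff is chosen by DM1, and $s_t=-1$ otherwise. The mean queue increment is $s_t/2$. Hence $\sum_{t<n}s_t-2x(n)$ is a martingale with bounded increments, and
$$\sum_{t<n}s_t\ge-o(n)$$
almost surely, uniformly over strategies. Always choosing $a=1$ gives $r_t\ge s_t$, and always choosing $a=-1$ gives $r_t\le-s_t$. Every half-line containing zero is therefore approachable.

Now let DM1 choose $a$ opposite to the sign of the total payoff. If that total eventually has a fixed sign, the same inequalities show that it is $o(n)$. Otherwise it vanishes infinitely often. In either case $\liminf|\bar r_n|=0$ almost surely, so the interval is not excludable.

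With a finite buffer, the mean queue increment is at most $s_t/2$. The two constant strategies still guarantee the two half-lines in expectation. The empty state is recurrent under every pair of stationary strategies. Hence [16, Lemma 2.1 and Theorem 3.4], applied with an added zero payoff coordinate, shows that $\{0\}$ is approachable. □

The obstruction has a simple meaning. DM2 first builds a large backlog, and only afterwards chooses the direction in which to use it. DM1 can prepare for either direction, but not for both. Replacing the queue by a finite one hides this obstruction, however large the buffer.

*Example 2 (a half-line without a dichotomy):* Let $K=2$ and $q=1$. In regime 1, DM2 chooses between *drain* and *build*, and DM1 chooses between *invest* and *consume*.

| Situation | Basic increment | Payoff |
|---|---|---|
| Regime 1, drain | $(-1,0)$ | $1$ |
| Regime 1, build and invest | $(4,0)$ | $-3$ |
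| Regime 1, build and consume | $(0,4)$ | $1$ |
| Regime 2 | $(0,-1)$ | $-1$ |
| Empty | $(1,0)$ | $-3/4$ |

In addition, each class receives one job with probability $1/20$ at every stage. Thus (A) holds with $k_0=0$.

**Proposition 5.2:** *In this system, $[0,\infty)$ is neither approachable nor excludable.*

*Proof:* Take $F=\{\rho\mapsto\rho\}$ and put $\zeta=(p_1+p_2)/20$. Then
$$h_1=\min\{1+p_1,\ \max(-3-4p_1,\ 1-4p_2)\}-\zeta,$$
$$h_2=p_2-1-\zeta,\qquad h_3=-\tfrac34-p_1-\zeta .$$
A certificate would contain $(-1.1,0)$. The segment from there to $(-1.1,0.9)$ lies in $O_2$, so it would also contain $(-1.1,0.9)$. By convexity it would contain $(-0.55,0.45)$, where all three functions are negative. Thus $[0,\infty)$ is not approachable.

If it were excludable, DM2 could approach $(-\infty,0]$. Apply Theorem 3.1 with the players exchanged, and with the signs of payoffs and prices reversed. This gives an upward closed convex set containing the origin and avoiding $\{h_1,h_2,h_3>0\}$.

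Since $h_1>0$ on the segment from $(0,0)$ to $(-0.9,0)$, Lemma 3.2 puts $(-0.9,0)$ in that set. By upward closure, it also contains $(-0.9,2)$. All three functions are positive there, which is a contradiction. □

Corollary 3.3 therefore does not extend to two classes.

## VI. Concluding Remarks

For priority queues satisfying (A), the approachable convex sets can be determined without a stability assumption. A scalar test for each criterion is no longer enough. The tests must be linked through one convex set of criteria and job prices. Theorem 3.1 shows that such a set is both necessary and sufficient, and Theorem 3.4 finds one, when it exists, for semialgebraic targets.

The model is narrower than that of [16] in other respects. Payoffs are bounded, so linear holding costs are not covered. The priority order is fixed. Condition (A) excludes systems in which a class after the subcritical group can be shut off completely, although necessity of a certificate does not use (A).

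We have not bounded the complexity of the decision procedure, and we have not characterized the excludable convex sets. The examples show that excludability is a separate problem in this model. It would also be useful to know whether a similar certificate exists when the service order is itself controlled.
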